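\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Stab}{\mathsf{Stab}_{n,p}}
\newcommand{\cS}{\mathcal S}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\spair}[2]{\langle #1,#2\rangle_{\mathrm{sp}}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\braket}[2]{\langle #1\mid #2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

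\title{Stabilizer Identification under Arbitrary Promises and the First-Order Equivalence of Copies and Random Stabilizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown pure stabilizer state on $n$ qudits of fixed prime dimension is promised to lie in a known class. For every class and every fixed success probability strictly between zero and one, we determine the number of copies that collective measurements need to identify the state, up to an additive $O(\sqrt{n\log n})$. It is the number of uniformly random unsigned stabilizers from which a classical learner can identify the unsigned stabilizer group. A corresponding statement holds for every prior. The measurements are not claimed to be efficient.

Consequently, a promise lowers the leading coefficient of the copy number below one exactly when it removes a constant fraction of the logarithm of the number of states. Erd\H os--R\'enyi graph states of fixed edge density $q$ have the sharp threshold $(1-\sqrt{1-h_2(q)})\,n$, where $h_2$ is the binary entropy. For every class of Clifford unitaries, adaptive queries save only $o(n)$ over parallel Choi states in identification with vanishing error.

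Reducing the target behaves differently. Under the uniform prior, $n-\omega(1)$ copies remove only a vanishing fraction of the error of a blind guess, for every function of the state.
\end{abstract}

\section{Introduction}
The description that a learner must produce for an unknown stabilizer state can be shortened in two ways. One can ask for only part of the state, or one can promise that the state lies in a smaller class. Hayashi and Lu \cite{HL} asked whether a shorter description lowers the \emph{copy rate}, the limiting number of copies per qudit. They proved that the rate stays at one for a particular partial target: a linear number of stabilizers complementary to a prescribed commuting measurement. They proved the same under a particular promise, that of a graph-basis state with known diagonal. We answer the question for complete identification under every promise, and for every single-valued target under the uniform prior.

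The unsigned stabilizers of a pure stabilizer state $x$ on $n$ qudits of prime dimension $p$ form a Lagrangian subspace $L_x\subseteq\F_p^{2n}$. We compare copies of the state with two classical resources. A \emph{sample} is a uniformly random element of $L_x$. A \emph{frame query} returns the stabilizer whose commutation phases with a chosen Pauli frame are prescribed by the learner. For a graph state with adjacency matrix $A$, these supply the product $Ay$ for a random vector $y$ and for a chosen vector $y$, respectively.

Our main theorem says that the three resources are exchanged one for one. Fix $p$. If $k$ units of one resource identify every member of a class with probability at least $1/n$, then $k+O(\sqrt{n\log n})$ units of any of them do so with probability at least $1-1/n$. The classical learners need only find $L_x$. The additive term cannot be $o(\sqrt n)$. Thus the copy rate of every promise is the solution of a classical problem, in which no optimization over measurements remains.

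We draw three consequences. First, a class of $p^{(\eta+o(1))n^2/2}$ states has copy rate between $1-\sqrt{1-\eta}$ and $\sqrt\eta$, so there is a discount exactly when $\eta<1$. Second, Erd\H os--R\'enyi graph states of fixed density $q$ have a sharp threshold at rate $1-\sqrt{1-h_2(q)}$. Third, for every class of Clifford unitaries and for vanishing error, adaptive quantum queries have the same rate as parallel Choi states and as random Pauli input--output pairs. A separate argument treats partial targets under the uniform prior. For every function of the state, the optimal error with $k$ copies is $\Theta(\min\{1,p^{n-k}\})$ times the error with no copies, with constants depending only on $p$.

Learning an unrestricted stabilizer state takes linearly many copies \cite{AG,Mon,ADIS,BEGMS}. The leading coefficient is one \cite{HL,CCLW}, and the critical window for qubits is known exactly \cite{HL2}. These sharp results use a group that acts transitively on the ensemble. Less is known under a promise. Montanaro and Shao \cite{MS} identify any class $\cS$ of graph states from $O(\log|\cS|)$ copies, and bounded-degree graphs have been studied in several measurement models \cite{MS,OT,DF}. Bell sampling \cite{Mon} turns two copies of a graph state into one sample. Our theorem shows that, for every class of graph states, collective measurements save this factor of two and nothing more, up to the additive term. For unrestricted Clifford unitaries, see \cite{Low,CCLW}. To our knowledge, no earlier result gives the leading coefficient for a general class of states or unitaries.

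The proof compares conditional entropies and uses no symmetry of the class. It rests on three inequalities. Each says that the remaining entropy does not decrease on average when one unit of a resource is staked on a fair coin against units of another. The first uses the dense-coding channel \cite{BW}. The second uses the uncertainty relation with quantum memory \cite{BCCRR} and the quadratic form on the copy indices from Clifford tensor-power duality \cite{GNW}. The third is a random self-reduction. Iterating them gives random walks whose fluctuations account for the additive term.

Two more steps connect entropy with success probability. Averaging a learner over a few additional stabilizers reduces its error at an additive cost. This step has classical relatives in \cite{GL,Ros}. A remaining entropy $h$ is then removed with about $\sqrt{2h}$ samples, because stabilizers commute. A square-root law of this kind, with logarithmic factors and adaptive queries, was proved for real matrix families by Amsel et al.\ \cite{Amsel}. The application to random graphs uses the boosting argument of Abbe and Sandon \cite{AS}. The application to unitaries uses gate teleportation \cite{GC}.

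Section~\ref{sec:tasks} defines the tasks and states the theorems. Sections~\ref{sec:reduction} and~\ref{sec:exchange} prove the error-reduction and entropy bounds, which Section~\ref{sec:proof} combines. Sections~\ref{sec:rates}--\ref{sec:targets} treat promised submodels, Clifford unitaries, and arbitrary targets. The appendix contains the coding lemma used for random graphs.

\section{Operational tasks and main theorems}\label{sec:tasks}

\subsection{Copies, samples, and frame queries}
Fix a prime $p$ and put $\omega=e^{2\pi i/p}$. Entropies and $\log$ have base $p$, and implicit constants depend only on $p$ unless stated otherwise. Let $V=\F_p^{2n}$ carry the standard symplectic form. For $v\in V$, let $P_v$ be the Weyl operator if $p$ is odd and the Hermitian Pauli operator if $p=2$. Then $P_0=I$ and
\begin{equation}
 P_vP_w=c(v,w)P_{v+w}=\omega^{-\spair vw}P_wP_v. \label{eq:pauli}
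\end{equation}
Here $c(v,w)=\omega^{-\spair vw/2}$ for odd $p$, and $c(v,w)^4=1$ for $p=2$.

Let $\Stab$ be the set of pure stabilizer states. It has $p^n\prod_{j=1}^n(p^j+1)\le p^{3n^2}$ elements. The state $x$ has a unit vector $\psi_x$, a Lagrangian subspace $L_x$, and eigenvalues given by $P_v\psi_x=\chi_x(v)\psi_x$ for $v\in L_x$. The function $\chi_x$ is a character for odd $p$ and takes the values $\pm1$ for $p=2$. We write $\Psi_x=\psi_x^{\otimes k}$ when $k$ is understood.

\begin{definition}[The three resources]
A unit of $\mathsf Q$ is a copy of $\psi_x$. A unit of $\mathsf C$ is a \emph{sample}, an independent uniform element of $L_x$. A unit of $\mathsf F$ is a \emph{frame query}: the learner names a Lagrangian subspace $M$ and a vector $u\in V$. It receives the unique element of $L_x\cap(u+M)$ if $L_x\cap M=\{0\}$, and the symbol $\bot$ otherwise.

A $\mathsf Q$-learner applies any collective POVM and succeeds if it outputs $x$. The other two learners are classical, may be randomized and adaptive, and succeed if they output $L_x$.
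\end{definition}

The reference-dual stabilizer directions of \cite{HL} are answers to frame queries. For $\mathsf a\in\{\mathsf Q,\mathsf C,\mathsf F\}$ and a nonempty class $\cS\subseteq\Stab$, let $P^{(k)}_{\mathsf a}(\cS)$ be the optimal worst-case success probability on $\cS$ with $k$ units of $\mathsf a$. For a prior $\mu$, let $P^{(k)}_{\mathsf a}(\mu)$ be the optimal average success probability. The minimax theorem gives
\begin{equation}
 P^{(k)}_{\mathsf a}(\cS)=\min_{\mu\text{ on }\cS}P^{(k)}_{\mathsf a}(\mu). \label{eq:minimax}
\end{equation}
We write $X$ for a state drawn from the prior, $L=L_X$, $Q^k$ for $k$ copies, and $C^k$ for $k$ samples.

\subsection{Main theorem and copy rates}

\begin{theorem}[Equivalence of copies and stabilizers]\label{thm:main}
For every prime $p$ there is a constant $c_p$ with the following property. Let $n\ge2$, $k\ge0$, $0<\epsilon\le1/2$, and put
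\[
 \lambda=\ln(n/\epsilon),\qquad \tau=\bigl\lceil c_p(\sqrt{n\lambda}+\lambda)\bigr\rceil .
\]
Let $\mathsf a,\mathsf b\in\{\mathsf Q,\mathsf C,\mathsf F\}$.

\head{(1) Arbitrary promises.} For every nonempty $\cS\subseteq\Stab$,
\[
 P^{(k)}_{\mathsf a}(\cS)\ge\epsilon\quad\Longrightarrow\quad P^{(k+\tau)}_{\mathsf b}(\cS)\ge1-\epsilon .
\]
\head{(2) Arbitrary priors.} For every prior $\mu$ on $\Stab$,
\[
 P^{(k+\tau)}_{\mathsf b}(\mu)\ge P^{(k)}_{\mathsf a}(\mu)-2\epsilon .
\]
\head{(3) Information about partial targets.} For every prior and every function $Y=f(X)$,
\[
 \bigl|I(Y;Q^k)-I(Y;C^k)\bigr|\le6n\sqrt k .
\]
\end{theorem}

\begin{remark}[Size of the additive term]
Let $n\ge9$ and $r=\lfloor\sqrt n\rfloor$. For each symmetric $r\times r$ matrix $A$, take an $r$-qudit state with subspace $\{(y,Ay)\}$, and write $A$ in the computational basis of the other qudits. One copy identifies this state. For uniform $A$, any $r/2$ samples leave $p^{\Omega(n)}$ equally likely matrices. Hence $\tau$ cannot be $o(\sqrt n)$.
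\end{remark}

Let $k(\cS)$ be the least $k$ with $P^{(k)}_{\mathsf Q}(\cS)\ge2/3$, and let $h_2$ be the binary entropy function in bits.

\begin{theorem}[Copy-rate discounts under promises]\label{thm:rates}\leavevmode
\head{(1) Classes of given size.} Fix $p$ and $0\le\eta\le1$. If $\cS_n\subseteq\Stab$ and $\log|\cS_n|=(\eta+o(1))n^2/2$, then
\[
 1-\sqrt{1-\eta}-o(1)\le k(\cS_n)/n\le\sqrt\eta+o(1).
\]
In particular, $k(\cS_n)/n\to1$ if and only if $\eta=1$.

\head{(2) Random graph states.} Let $p=2$, fix $0<q<1$, and let $\mu_n$ be the law of the graph state whose edges are present independently with probability $q$. If $k_n/n\to\alpha$, then
\[
 P^{(k_n)}_{\mathsf Q}(\mu_n)\longrightarrow
 \begin{cases}0,&\alpha<1-\sqrt{1-h_2(q)},\\ 1,&\alpha>1-\sqrt{1-h_2(q)}.\end{cases}
\]
\end{theorem}

The upper bound in (1) is attained when $\lfloor\sqrt\eta\,n\rfloor$ qudits are unrestricted and the others are known.

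\subsection{Clifford unitaries and arbitrary targets}
A Clifford unitary $U$ on $n$ qudits, taken up to a phase, has a symplectic matrix $g_U$ with $UP_vU^\dagger\propto P_{g_Uv}$. Its Choi state is a stabilizer state on $2n$ qudits. Up to a fixed relabeling, a sample of that state is a \emph{random pair} $(v,g_Uv)$ with $v$ uniform in $V$. A $k$-query algorithm alternates arbitrary quantum operations with $k$ uncontrolled applications of $U$ or $U^\dagger$. Which queries are inverted is fixed in advance.

\begin{theorem}[Adaptive queries and Choi states]\label{thm:clifford}
Fix $p$ and let $n\ge2$. Suppose that a $k$-query algorithm identifies every member of a class of $n$-qudit Clifford unitaries with error at most $\delta$. Then, with
\[
 k'=k+O\bigl(n^{2/3}+\sqrt\delta\,n\bigr),
\]
$k'$ random pairs identify $g_U$, and $k'$ Choi states identify $U$, with error at most $1/n$ on that class.
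\end{theorem}

The additive term is $o(n)$ when $\delta\to0$. Finally, for a function $f$ on $\Stab$, let $e_k(f)$ be the least probability of error in guessing $f(X)$ from $k$ copies when $X$ is uniform. Thus $e_0(f)=1-\max_y\Pr\{f(X)=y\}$.

\begin{theorem}[No discount for any target under the uniform prior]\label{thm:targets}
For every prime $p$, all $n\ge1$ and $k\ge0$, and every function $f$ on $\Stab$,
\[
 \Bigl(1-\sqrt{\tfrac{\theta}{1+\theta}}\Bigr)e_0(f)\le e_k(f)\le14\,p^{n+1-k}e_0(f),\qquad\theta=2p^{k-n+1}.
\]
\end{theorem}

The factor on the left is at least $1/(2+2\theta)$, and it tends to one as $n-k\to\infty$.

\section{Additive error reduction}\label{sec:reduction}
This section passes from a small success probability to an entropy bound and back. Each direction costs an additive number of samples.

\subsection{Conditional entropy and the stabilizer eigenbasis}
A \emph{side system} $S$ is a finite-dimensional classical or quantum system whose state depends on $X$. Further copies and samples are always in a product state with $S$ given $X$. Put
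\[
 \Phi(S):=H(X|S).
\]
Then $0\le\Phi(S)\le H(X)\le3n^2$, and $\Phi$ does not increase when systems are added. Given $X$, a copy is pure and a sample has entropy $n$. Therefore
\begin{equation}
 I(X;Q|S)=H(Q|S)\le n,\qquad I(X;C|S)=H(C|S)-n\le n. \label{eq:increments}
\end{equation}
The optimal probability of guessing $X$ from $S$ is $p^{-H_{\min}(X|S)}$ \cite{KRS}, and $H_{\min}(X|S)\le H(X|S)$ \cite{Tom}. Hence
\begin{equation}
 P^{(k)}_{\mathsf Q}(\mu)\ge p^{-\Phi(Q^k)}. \label{eq:guess}
\end{equation}

For $z\in V^k$, write $P_z=P_{z_1}\otimes\cdots\otimes P_{z_k}$. For fixed $x$, the operators $P_z$ with $z\in L_x^k$ have an orthonormal joint eigenbasis $\{e_\gamma\}$ indexed by the characters $\gamma$ of $L_x^k$:
\begin{equation}
 P_ze_\gamma=\gamma(z)\prod_i\chi_x(z_i)\,e_\gamma,\qquad e_1=\Psi_x. \label{eq:basis}
\end{equation}
If $K$ is the span of $t$ samples, then
\begin{equation}
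 \Pr\{\gamma\text{ is trivial on }K^k\}\le p^{-t}\qquad(\gamma\ne1), \label{eq:survive}
\end{equation}
because some component of $\gamma$ is a nontrivial character of $L_x$.

\subsection{From a small success probability to a short list}

\begin{lemma}[Averaging over additional stabilizers]\label{lem:amplify}
Let $t\ge0$ be an integer and let $\epsilon>0$.
\head{(1) Copies.} If $P^{(k)}_{\mathsf Q}(\cS)\ge\epsilon$, then every prior on $\cS$ satisfies
\[
 \Phi(Q^kC^t)\le1+\log(2/\epsilon)+4p^{-t}\epsilon^{-1}\log|\cS| .
\]
\head{(2) Samples.} If $P^{(k)}_{\mathsf C}(\cS)\ge\epsilon$, then $P^{(k+2t)}_{\mathsf C}(\cS)\ge1-6p^{-t}/\epsilon$.
\end{lemma}

\begin{proof}
\textbf{Part (1).} Take a POVM with $s_x:=\bra{\Psi_x}M_x\ket{\Psi_x}\ge\epsilon$ on $\cS$. Let $K$ be the span of the samples, and define the averaged POVM
\[
 M_{x,K}:=\E_{z\in K^k}P_zM_xP_z^\dagger .
\]
Suppose the state is $x$. By Eq.~\eqref{eq:basis}, $M_{x,K}\Psi_x$ is the projection of $M_x\Psi_x$ onto the span of those $e_\gamma$ for which $\gamma$ is trivial on $K^k$. The component $\gamma=1$ is $s_x\Psi_x$. Equation~\eqref{eq:survive} gives
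\[
 \E_K\|(M_{x,K}-s_x)\Psi_x\|^2\le p^{-t}\|M_x\Psi_x\|^2\le p^{-t}s_x .
\]
Let $\Pi_{x,K}$ be the spectral projector of $M_{x,K}$ for eigenvalues at least $\epsilon/2$. Every other eigenvalue differs from $s_x$ by at least $s_x/2$. Thus
\[
 \E_K\|(I-\Pi_{x,K})\Psi_x\|^2\le4p^{-t}/\epsilon,\qquad\sum_{x\in\cS}\Pi_{x,K}\le(2/\epsilon)I .
\]

Put $S=Q^kC^t$, and consider the test on $XS$ that reads $x$ and $K$ and applies $\Pi_{x,K}$. The true state $\rho_{XS}$ fails it with some probability $\delta\le4p^{-t}/\epsilon$. The operator $I_X\otimes\rho_S$ gives weight at most $2/\epsilon$ to passing and at most $|\cS|$ to failing. By data processing,
\[
 -\Phi(S)=D(\rho_{XS}\|I_X\otimes\rho_S)\ge(1-\delta)\log\frac{1-\delta}{2/\epsilon}+\delta\log\frac{\delta}{|\cS|},
\]
which proves the claim.

\head{Part (2).} Let $m_{L'}(\mathbf v)$ be the probability that the learner outputs $L'$ on the samples $\mathbf v\in V^k$. For the true subspace $L$, its mean $s_L$ over $\mathbf v\in L^k$ is at least $\epsilon$. Let $K$ be the span of $t$ further samples, and put $\bar m_{L'}=\E_{z\in K^k}m_{L'}(\mathbf v+z)$. Averaging keeps exactly the Fourier coefficients of $m_L$ on $L^k$ whose characters are trivial on $K^k$. Parseval's identity and Eq.~\eqref{eq:survive} give $\E(\bar m_L-s_L)^2\le p^{-t}s_L$.

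The list $\{L':\bar m_{L'}\ge\epsilon/2\}$ therefore has at most $2/\epsilon$ members and misses $L$ with probability at most $4p^{-t}/\epsilon$. Output a member that contains the last $t$ samples. Each wrong member does so with probability at most $p^{-t}$.
\end{proof}

\subsection{From an entropy bound to identification}
Two samples of one Lagrangian subspace always commute, whereas samples of two distant ones commute with probability about $1/p$. This forces the remaining entropy to be strongly convex in the number of samples until identification becomes possible.

\begin{lemma}[Removing the remaining entropy]\label{lem:sqrt}
If $H(L|C^b)\le h$ under the prior $\mu$, and $s=\lceil\sqrt{2h}\rceil+3$, then
\[
 P^{(b+s)}_{\mathsf C}(\mu)>\frac1{6p(s+2)} .
\]
\end{lemma}

\begin{proof}
Write $\sigma=P^{(b+s)}_{\mathsf C}(\mu)$. Let $v_1,v_2,\ldots$ be further samples, and put $Z_j=(C^b,v_1,\ldots,v_j)$ and $g_j=I(L;v_{j+1}|Z_j)=H(v_{j+1}|Z_j)-n$. By exchangeability,
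\[
 g_j-g_{j+1}=I(v_{j+1};v_{j+2}|Z_j).
\]

Fix $0\le j\le s$. Draw $L'$ from the posterior law given $Z_j$, using independent randomness, and let $d=n-\dim(L\cap L')$. Uniform vectors $v\in L$ and $v'\in L'$ follow the product of the conditional laws of $v_{j+1}$ and $v_{j+2}$. Their pairing is zero if $v\in L'$ and uniform otherwise. It therefore vanishes with probability $(1+(p-1)\E p^{-d})/p$, while $\spair{v_{j+1}}{v_{j+2}}$ always vanishes. Data processing and $1/\ln p<3/2$ give
\begin{equation}
 g_j-g_{j+1}\ge1-\log\bigl(1+(p-1)\E p^{-d}\bigr)\ge1-\tfrac32(p-1)\E p^{-d}. \label{eq:convex}
\end{equation}

Let $K$ be the span of $v_{j+1},\ldots,v_s$. If $d\le s-j$, then $K+(L\cap L')=L$ with probability at least $\prod_{i\ge1}(1-p^{-i})>1/4$. In that case the isotropic space $K+(L'\cap K^\perp)$ contains $L$, and so equals $L$. A learner can compute this space. Hence $\Pr\{d\le s-j\}\le4\sigma$ and $\E p^{-d}\le4\sigma+p^{j-s-1}$.

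Insert this in Eq.~\eqref{eq:convex} and use $\sum_{j\le s}(p-1)p^{j-s-1}\le1$. Summation by parts yields
\[
 h\ge\sum_{j=0}^sg_j\ge\sum_{j=0}^s(j+1)(g_j-g_{j+1})\ge(1-6p\sigma)\frac{(s+1)(s+2)}2-\frac32(s+1).
\]
If $\sigma\le1/(6p(s+2))$, the right side is at least $(s+1)(s-2)/2>h$, a contradiction.
\end{proof}

\begin{corollary}[Worst-case identification]\label{cor:finish}
Let $h\ge1$ and $0<\kappa,\delta\le1$. Suppose that every prior on $\cS$ gives mass at least $\kappa$ to some subset, conditioned on which $H(L|C^b)\le h$. Then
\[
 b+\sqrt{2h}+O\bigl(\ln(2h/(\kappa\delta))\bigr)
\]
samples identify $L_x$ with error at most $\delta$ for every $x\in\cS$. In particular, one may take $b=0$ and $\kappa=1$ whenever $|\cS|\le p^h$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:sqrt} and Eq.~\eqref{eq:minimax} give $P^{(b+s)}_{\mathsf C}(\cS)\ge\kappa/(6p(s+2))$. Apply Lemma~\ref{lem:amplify}(2) with $t=\lceil\log(36p(s+2)/(\kappa\delta))\rceil$.
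\end{proof}

\section{Entropy exchange between the resources}\label{sec:exchange}

\subsection{The auxiliary subspace state}
Let $R$ denote a system $\mathbb C^V$ in the state
\[
 \ket{L_x}:=p^{-n/2}\sum_{v\in L_x}\ket v .
\]
Apart from three copies, a tensor power of $\psi_x$ consists of such systems.

\begin{lemma}[Splitting a tensor power]\label{lem:split}
For every $j\ge0$, a unitary independent of $x$ maps $\psi_x^{\otimes(2j+3)}$ to $\ket{L_x}^{\otimes j}\otimes\phi_x$, where $\phi_x$ is a pure state of $3n$ qudits. Consequently, every side system satisfies
\begin{equation}
 \Phi(SR^j)\le\Phi(SQ^{2j})+3n. \label{eq:split}
\end{equation}
\end{lemma}

\begin{proof}
Put $k=2j+3$ and $E=\{u\in\F_p^k:\sum_iu_i=0\}$. On $E$, define $\mathfrak q(u)=u\cdot u/2$ for odd $p$ and $\mathfrak q(u)=\wt(u)/2\bmod2$ for $p=2$, where $\wt$ is the Hamming weight. This is a quadratic form with polar form $u\cdot u'$. The radical of the polar form lies in the span of the all-ones vector, so $E$ has a nondegenerate subspace of dimension at least $2j+1$. Every quadratic form in at least three variables over $\F_p$ has a nontrivial zero. We can therefore split off $j$ hyperbolic planes. This gives zeros $u_1,u_1',\ldots,u_j,u_j'\in E$ of $\mathfrak q$ with
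\[
 u_a\cdot u_b'=\delta_{ab},\qquad u_a\cdot u_b=u_a'\cdot u_b'=0 .
\]

For $u\in E$ and $v\in V$, let $P_v^u$ act on the $i$th copy as $P_{cv}$, where $c$ is the $i$th entry of $u$. By Eq.~\eqref{eq:pauli},
\[
 P_v^uP_w^{u'}=\omega^{-(u\cdot u')\spair vw}P_w^{u'}P_v^u .
\]
The multiplier of $v\mapsto P_v^u$ is $\omega^{-\mathfrak q(u)\spair vw}$ for odd $p$ and $c(v,w)^{\wt(u)}$ for $p=2$. It equals one when $\mathfrak q(u)=0$. Also, $P_v^u\Psi_x=\Psi_x$ for $v\in L_x$, because the entries of $u$ sum to zero.

Hence $P_v^{u_a}$ and $P_w^{u_a'}$ obey the relations of the shifts $\ket y\mapsto\ket{y+v}$ and the phases $\ket y\mapsto\omega^{\spair yw}\ket y$ on the $a$th factor of $(\mathbb C^V)^{\otimes j}$. By the finite Stone--von Neumann theorem, a fixed unitary identifies them with these operators, tensored with the identity on a space of dimension $p^{3n}$. Up to a scalar, $\ket{L_x}$ is the only vector fixed by all shifts and phases from $L_x$. This proves the factorization. Discarding $\phi_X$ raises $\Phi$ by at most $3n$, and $\Phi(SQ^{2j+3})\le\Phi(SQ^{2j})$.
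\end{proof}

\subsection{Three one-step inequalities}

\begin{lemma}[Exchange of one unit]\label{lem:step}
Every prior and every side system $S$ satisfy
\begin{align}
 2\Phi(SQ)&\le\Phi(S)+\Phi(SQC), \label{eq:stepQ}\\
 2\Phi(SC)&\le\Phi(S)+\Phi(SR). \label{eq:stepR}
\end{align}
If $S$ is classical and $F$ is the answer to a frame query determined by $S$, then
\begin{equation}
 2\Phi(SC)\le\Phi(S)+\Phi(SCF)+1. \label{eq:stepF}
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Dense coding.} Consider the channel that reads $v$ from $C$, applies $P_v$ to $Q$, and discards $C$. A sample fixes its own state up to a phase, so the channel maps $\rho_{CQS}$ to $\rho_{QS}$. Write $\pi$ for a maximally mixed state. A uniform Pauli operator depolarizes $Q$, so the channel maps $\pi_C\otimes\rho_{QS}$ to $\pi_Q\otimes\rho_S$. Data processing gives
\[
 2n-H(C|QS)=D(\rho_{CQS}\|\pi_C\otimes\rho_{QS})\ge D(\rho_{QS}\|\pi_Q\otimes\rho_S)=n-H(Q|S).
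\]
By Eq.~\eqref{eq:increments}, this says $I(X;C|SQ)\le I(X;Q|S)$, which is Eq.~\eqref{eq:stepQ}.

\head{Step 2: Uncertainty.} If $Z_1,Z_2$ are the outcomes of measuring $R$ in two mutually unbiased bases, then every joint state of $RS$ satisfies \cite{BCCRR}
\[
 H(Z_1|S)+H(Z_2|S)\ge\log\dim R+H(R|S).
\]
Take the computational basis and the basis $p^{-n}\sum_y\omega^{\spair yw}\ket y$, $w\in V$. Since $L_x=L_x^\perp$, either measurement of $\ket{L_x}$ produces a sample. Thus $2H(C|S)\ge2n+H(R|S)$. As $R$ is pure given $X$, this says $2I(X;C|S)\ge I(X;R|S)$, which is Eq.~\eqref{eq:stepR}.

\head{Step 3: Self-reduction.} Let $T$ indicate whether $F\ne\bot$. It is a function of $(X,S)$. Condition on $T=1$ and on a value of $S$, and hence on the query $(M,u)$. Let $v$ be the sample and put $v'=v+F$. Given $X$, the vector $v'$ is uniform in $L$. Its coset $z=v+u+M$ is a function of $v$, and is uniform in $V/M$ independently of $X$. Moreover, $X$ and $z$ determine $v'$. Under this conditioning,
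\[
 H(F|v)=H(v'|v)\le H(v'|z)=I(X;v')=I(X;v).
\]
If $T=0$, the answer is constant. Averaging gives $H(F|STC)\le I(X;C|ST)\le I(X;C|S)$. Since $H(T)\le1$, we obtain $I(X;F|SC)\le I(X;C|S)+1$, which is Eq.~\eqref{eq:stepF}.
\end{proof}

\subsection{Iteration along a random walk}
In a sequence of fair coin tosses, let $N_a$ count the heads before the $a$th tail, and let $B_a$ count the heads among the first $a$ tosses. Both $N_a$ and $2B_a$ have mean $a$. Their variances are $2a$ and $a$. For a deterministic adaptive strategy, let $F^b$ be its first $b$ answers to frame queries.

\begin{proposition}[Exchange of many units]\label{prop:walk}
For every prior, side system, and integer $a\ge0$,
\begin{align}
 \Phi(SQ^a)&\le\E\,\Phi(SC^{N_a}), \label{eq:walkQ}\\
 \Phi(SC^a)&\le\E\,\Phi(SQ^{2B_a})+3n, \label{eq:walkC}\\
 \Phi(C^a)&\le\E\,\Phi(F^{N_a})+a. \label{eq:walkF}
\end{align}
\end{proposition}

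\begin{proof}
Put $f(i,j)=\Phi(SQ^iC^j)$. For $i\ge1$, Eq.~\eqref{eq:stepQ} gives
\[
 f(i,j)\le\tfrac12f(i-1,j)+\tfrac12f(i,j+1).
\]
Start at $(a,0)$, lower $i$ at each tail, and raise $j$ at each head. Then $f$ is a bounded submartingale until the walk stops at $(0,N_a)$. Optional stopping proves Eq.~\eqref{eq:walkQ}.

For $f(i,j)=\Phi(C^iF^j)$, Eq.~\eqref{eq:stepF} gives the same recursion with an extra $1/2$. The walk has expected length $2a$, which proves Eq.~\eqref{eq:walkF}.

For $f(i,j)=\Phi(SC^iR^j)$, Eq.~\eqref{eq:stepR} gives $f(i,j)\le\frac12f(i-1,j)+\frac12f(i-1,j+1)$. Hence $\Phi(SC^a)\le\E\,\Phi(SR^{B_a})$, and Eq.~\eqref{eq:split} proves Eq.~\eqref{eq:walkC}.
\end{proof}

For $0<\delta<1$, define
\[
 k^+:=k+\bigl\lceil4\sqrt{k\ln(1/\delta)}+8\ln(1/\delta)\bigr\rceil .
\]
Take $a=k^+$. The event $N_a\le k$ requires at least $a$ tails in $a+k$ tosses. Hoeffding's inequality bounds both $\Pr\{N_a\le k\}$ and $\Pr\{2B_a\le k\}$ by $e^{-(a-k)^2/(4a)}\le\delta$. Monotonicity of $\Phi$ now gives
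\begin{align}
 \Phi(SQ^{k^+})&\le\Phi(SC^k)+\delta H(X), \label{eq:CtoQ}\\
 \Phi(SC^{k^+})&\le\Phi(SQ^k)+\delta H(X)+3n, \label{eq:QtoC}\\
 \Phi(C^{k^+})&\le\Phi(F^k)+\delta H(X)+k^+. \label{eq:FtoC}
\end{align}

\section{Proof of the main theorem}\label{sec:proof}
We first convert the given resource into samples, and then convert samples into the requested resource.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (1), Step 1: From any resource to samples.} Put $\delta=(\epsilon/(pn))^4$, so that $\ln(1/\delta)=O(\lambda)$. We claim that
\begin{equation}
 P^{(m)}_{\mathsf C}(\cS)\ge1-\delta\quad\text{for some }m\le\min\{k,n\}+O(\sqrt{n\lambda}+\lambda). \label{eq:middle}
\end{equation}
By a union bound over hyperplanes, $n+t$ samples span $L$ except with probability at most $p^{-t}$. This proves the claim if $k\ge n$, so assume $k<n$.

For $\mathsf a=\mathsf C$, use Lemma~\ref{lem:amplify}(2).

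For $\mathsf a=\mathsf Q$, put $t=\lceil\log(12n^2/\epsilon)\rceil$. Lemma~\ref{lem:amplify}(1) gives $\Phi(C^tQ^k)\le2+\log(2/\epsilon)$ for every prior on $\cS$. By Eq.~\eqref{eq:QtoC},
\[
 H(L|C^{t+k^+})\le\Phi(C^{t+k^+})=O(n+\lambda).
\]
Corollary~\ref{cor:finish} with $\kappa=1$ proves the claim.

For $\mathsf a=\mathsf F$, fix a prior on $\cS$. Some value of the learner's randomness gives a deterministic strategy that is correct on a subset of mass at least $\epsilon$. Continue it arbitrarily after $k$ queries, and condition on that subset. Then $F^k$ determines $L$, so $\Phi(F^k)\le n$. Equation~\eqref{eq:FtoC} gives $H(L|C^{k^+})=O(n+\lambda)$. Corollary~\ref{cor:finish} with $\kappa=\epsilon$ proves the claim.

\head{Part (1), Step 2: From samples to any resource.} For $\mathsf b=\mathsf C$, Eq.~\eqref{eq:middle} is already the conclusion.

For $\mathsf b=\mathsf F$, a uniform Lagrangian $M$ is transverse to $L$ with probability $\prod_{j\le n}(1+p^{-j})^{-1}>2/5$. Thus $O(\lambda)$ queries find such an $M$ except with probability $\epsilon/2$. Queries with this $M$ and uniform $u$ then return independent samples.

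For $\mathsf b=\mathsf Q$, fix a prior on $\cS$. Given $L$, one copy determines $X$, because the states with the same subspace are orthogonal. Fano's inequality and $h_2(\delta)\le2\sqrt\delta$ give
\[
 \Phi(QC^m)\le H(L|C^m)\le2\sqrt\delta+3n^2\delta .
\]
Apply Eq.~\eqref{eq:CtoQ} with one copy as the side system:
\[
 \Phi(Q^{m^++1})\le2\sqrt\delta+6n^2\delta\le\epsilon/\ln p .
\]
By Eq.~\eqref{eq:guess}, the success probability is at least $e^{-\epsilon}\ge1-\epsilon$. Equation~\eqref{eq:minimax} makes this a worst-case bound. Finally, $m^++1\le k+O(\sqrt{n\lambda}+\lambda)$, since $m=O(n+\lambda)$.

\head{Part (2).} Take an optimal $\mathsf a$-learner for $\mu$. The states on which it succeeds with probability at least $\epsilon$ have mass at least $P^{(k)}_{\mathsf a}(\mu)-\epsilon$. Apply Part (1) to that class, if it is nonempty.

\head{Part (3).} Assume $k\ge1$. By Eq.~\eqref{eq:increments}, one copy or sample changes $\Phi$ by at most $n$. Use Eqs.~\eqref{eq:walkQ} and~\eqref{eq:walkC} with $a=k$, together with $\E|N_k-k|\le\sqrt{2k}$ and $\E|2B_k-k|\le\sqrt k$. For every prior,
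\[
 -n\sqrt{2k}\le I(X;Q^k)-I(X;C^k)\le n\sqrt k+3n .
\]
The same bounds hold conditionally on $Y$. Subtracting and using $I(Y;\cdot)=I(X;\cdot)-I(X;\cdot|Y)$ proves the assertion.
\end{proof}

\section{Copy rates of promised submodels}\label{sec:rates}
By Theorem~\ref{thm:main}, a converse may be proved for samples and a direct bound for frame queries. Both arguments are classical.

\subsection{A counting converse}
Let $\nu$ be the law of $L$ under a prior $\mu$. For $k\le n$ and every real $h$,
\begin{equation}
 P^{(k)}_{\mathsf C}(\mu)\le\Pr\{\nu(L)>p^{-h}\}+p^{k-n}+p^{nk-k(k-1)/2-h}. \label{eq:count}
\end{equation}
Indeed, an optimal learner may be taken deterministic, and the samples are linearly dependent with probability at most $p^{k-n}$. There are at most $\prod_{j<k}p^{2n-j}$ independent commuting $k$-tuples. If the output on such a tuple has prior mass at most $p^{-h}$, the tuple contributes at most $p^{-h-nk}$ to the success probability.

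If $h=(\eta+o(1))n^2/2$ and $k/n\to\alpha<1-\sqrt{1-\eta}$, then $2\alpha-\alpha^2<\eta$. The last two terms of Eq.~\eqref{eq:count} then tend to zero.

\begin{proof}[Proof of Theorem~\ref{thm:rates}(1)]
The class contains at least $p^{-n}|\cS_n|$ distinct subspaces. Choose a prior that is uniform on them, and apply Eq.~\eqref{eq:count} with $h=\log|\cS_n|-n$. Sample learners fail below rate $1-\sqrt{1-\eta}$. Corollary~\ref{cor:finish} shows that they succeed with $(\sqrt\eta+o(1))n$ samples. Theorem~\ref{thm:main}(1) transfers both bounds to copies.
\end{proof}

\subsection{Erd\H os--R\'enyi graph states}
Here $p=2$ and $\eta=h_2(q)$. For a binary linear code $D\subseteq\F_2^N$, let $D\otimes D$ be the space of $N\times N$ matrices whose rows and columns lie in $D$. The next lemma is proved in Appendix~\ref{app:code}.

\begin{lemma}[Product codes near capacity]\label{lem:code}
Let $0<q<1$, $0<\beta<\sqrt{1-\eta}$, and $\zeta>0$. There are $N$ and a code $D\subseteq\F_2^N$ of dimension at least $(\beta-\zeta)N$ with the following property. If $E\in\F_2^{N\times N}$ has independent Bernoulli$(q)$ entries, then each entry can be estimated from the coset $E+D\otimes D$ with error at most $\zeta$.
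\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(2)]
\textbf{Converse.} The subspace $L=\{(y,Ay):y\in\F_2^n\}$ determines the adjacency matrix $A$. By Chebyshev's inequality, $-\log\nu(L)\ge\eta\binom n2-n^{3/2}$ with probability tending to one. Apply Eq.~\eqref{eq:count} with this value of $h$, and then Theorem~\ref{thm:main}(2) with $\epsilon=1/n$.

\head{Direct part.} Since $n+o(n)$ samples span $L$ with high probability, we may assume $\alpha\le1$. Choose $1-\alpha<\beta<\sqrt{1-\eta}$, and then $0<\zeta<1/4$ with
\[
 1-\beta+\zeta+\sqrt{h_2(2\zeta)}<\alpha .
\]
Take $N$ and $D$ from Lemma~\ref{lem:code}. Divide the vertices into blocks of size $N$, leaving fewer than $N$ over.

Frame queries with $M=\{0\}\times\F_2^n$ return $Ay$ for any chosen $y$. Query a basis of the dual code $D^\perp$ on each block, using at most $(1-\beta+\zeta)n$ queries. Since $A$ is symmetric, this reveals $Ey$ and $y^TE$ for every off-diagonal block $E$ and every $y\in D^\perp$. These data determine $E+D\otimes D$. Estimate each block above the diagonal by the lemma. These blocks are independent and cover all but $O(Nn)$ vertex pairs. With probability tending to one, the resulting graph differs from the true one in at most $2\zeta\binom n2$ pairs.

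At most $2^{h_2(2\zeta)\binom n2}$ graphs lie within this distance of the estimate. By Corollary~\ref{cor:finish}, another $\sqrt{h_2(2\zeta)}\,n+O(\ln n)$ queries with uniform $y$ identify $A$ among them with error at most $1/n$. The total rate is below $\alpha$, and Theorem~\ref{thm:main}(2) with $\epsilon=1/n$ completes the proof.
\end{proof}

\section{Adaptive queries to Clifford unitaries}\label{sec:clifford}
In this section $X$ labels a random Clifford unitary $U$, and $C$ is a random pair. Gate teleportation implements a query with one Choi state and one pair. The pair remains available afterwards, and this allows most of its information to be subtracted again.

\begin{lemma}[One query]\label{lem:query}
Let $AB$ be a side system in which $A$ consists of $n$ qudits. Let $A'B$ result from applying $U$ to $A$, and let $Q$ be the Choi state of $U$. Then
\[
 I(X;A'B)\le I(X;ABQ)+I(C;A'|B).
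\]
\end{lemma}

\begin{proof}
Measure $A$ and the reference half of $Q$ in the Bell basis. The outcome $v$ is uniform and independent of $(X,B)$. The output half $A''$, jointly with $B$, carries the original state with $UP_v\propto P_wU$ applied, where $w=g_Uv$. Applying $P_w^\dagger$ converts $(A'',B,v,w)$ reversibly into $(A',B,C)$. Hence
\begin{align*}
 I(X;A'BC)&=I(X;A''Bv)+H(w|A''Bv)\\
 &\le I(X;ABQ)+H(w|Bv)=I(X;ABQ)+I(X;C|B).
\end{align*}
The equalities use that $(X,v)$ determines $w$. The inequality uses data processing and strong subadditivity. Now subtract $I(X;C|A'B)$. By Eq.~\eqref{eq:increments}, $I(X;C|B)-I(X;C|A'B)=I(C;A'|B)$.
\end{proof}

A random pair for $U^\dagger$ is a reversed random pair for $U$. The lemma therefore also covers an inverse query, with $Q$ the Choi state of $U^\dagger$.

\begin{proof}[Proof of Theorem~\ref{thm:clifford}]
Since $2n+O(\ln n)$ pairs determine $g_U$ with error at most $1/n$, we may assume $k\le2n$. Fix a prior on the class and put $t=\lceil n^{2/3}\rceil$. Let $Q_j$ be the Choi state of the unitary used in query $j$. Let $T_j$ be the algorithm's system just before query $j+1$, and let $T_k$ be its final system. Define
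\[
 G(j,b)=I(X;T_jQ_{j+1}\cdots Q_kC^b).
\]
Let $A$ be the next query register, and let $B_j$ be the rest of $T_j$ together with $Q_{j+2},\ldots,Q_k$. Lemma~\ref{lem:query} and data processing give
\[
 G(j+1,b)\le G(j,b)+I(C_{b+1};A'|B_jC^b).
\]
By the chain rule, the last terms sum over $0\le b<t$ to $I(C^t;A'|B_j)\le2n$. Average over $b$ and sum over $j$. Since $T_0$ is independent of $X$,
\[
 I(X;T_k)\le I(X;Q_1\cdots Q_kC^t)+2nk/t .
\]
Fano's inequality gives $\Phi(T_k)\le1+12n^2\delta$. Therefore
\[
 \Phi(Q_1\cdots Q_kC^t)=O(n^{4/3}+\delta n^2).
\]

Apply Eq.~\eqref{eq:QtoC} on $2n$ qudits, with failure parameter $n^{-2}$, first to the forward Choi states and then to the inverse ones. This gives $\Phi(C^b)=O(n^{4/3}+\delta n^2)$ for an integer $b=k+O(n^{2/3})$ that does not depend on the prior. Corollary~\ref{cor:finish} proves the assertion about pairs. Theorem~\ref{thm:main}(1) then proves the assertion about Choi states.
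\end{proof}

\section{Arbitrary targets under the uniform prior}\label{sec:targets}
We bound the variation of an expectation value across neighboring states by the quantum variance of the observable. Expansion of the neighbor graph then makes the bound global. Nearest neighbors also underlie the complete-identification converse in \cite{CCLW}.

\subsection{The neighbor graph}
Write $x\sim y$ if $J=L_x\cap L_y$ is a hyperplane of $L_x$ and $\chi_x=\chi_y$ on $J$. In that case $|\braket{\psi_x}{\psi_y}|^2=1/p$. Each hyperplane lies in $p$ other Lagrangian subspaces, each carrying $p$ such states \cite[Sec.~10]{HL}. With $[j]=(p^j-1)/(p-1)$, the graph is regular of degree $p^2[n]$. The next proof adapts the usual eigenvalue calculation for dual polar graphs \cite{BCN}.

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
For uniform $x$ and every real function $g$ on $\Stab$,
\[
 p^{n+1}\Var g\le\tfrac12\,\E_x\sum_{y\sim x}(g(x)-g(y))^2 .
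\]
\end{lemma}

\begin{proof}
Let $K$ be isotropic of dimension $j\ge1$, and let $\chi$ be one of its $p^j$ joint eigenvalue assignments. Let $1_{K,\chi}$ be the indicator of the set of states with $K\subseteq L_x$ and $\chi_x|_K=\chi$. A state in this set has $p^2[n-j]$ neighbors in the set, namely those with $J\supseteq K$. A state outside it has a neighbor in it only if $\dim(K\cap L_x)=j-1$ and $\chi_x=\chi$ on $K\cap L_x$. It then has exactly one, with subspace $K+(L_x\cap K^\perp)$. The adjacency operator $\mathcal A$ therefore satisfies
\[
 \mathcal A1_{K,\chi}=\bigl(p^2[n-j]-[j]\bigr)1_{K,\chi}-\sum_{\chi'\ne\chi}1_{K,\chi'}+\sum_{K'}1_{K',\chi|_{K'}},
\]
where $K'$ ranges over the hyperplanes of $K$. The middle sum cancels the states that contain $K$ with another assignment, since each of them agrees with $\chi$ on exactly one hyperplane.

Let $\mathcal F_j$ be spanned by the indicators with $\dim K\le j$. Then $\mathcal F_0$ consists of the constants, and $\mathcal F_n$ of all functions. On $\mathcal F_j/\mathcal F_{j-1}$, the only possible eigenvalues of $\mathcal A$ are $a_j=p^2[n-j]-[j]+1$ and $a_j-p^j$. Since $\mathcal A$ is symmetric, its eigenvalues orthogonal to the constants are at most $p^2[n-1]$. The spectral gap is thus at least $p^2([n]-[n-1])=p^{n+1}$.
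\end{proof}

\subsection{Signal and noise of a collective observable}

\begin{proposition}[Variance comparison]\label{prop:snr}
Let $M$ be a Hermitian operator on $k$ copies. Put $g(x)=\bra{\Psi_x}M\ket{\Psi_x}$ and $\xi_x=(M-g(x))\Psi_x$. For uniform $x$,
\[
 \Var g\le2p^{k-n+1}\,\E\|\xi_x\|^2 .
\]
\end{proposition}

\begin{proof}
Evaluating $\bra{\Psi_x}M\ket{\Psi_y}$ in two ways gives
\[
 (g(x)-g(y))\braket{\Psi_x}{\Psi_y}=\braket{\Psi_x}{\xi_y}-\braket{\xi_x}{\Psi_y}.
\]
Fix $x$ and use the basis in Eq.~\eqref{eq:basis}. If $y\sim x$ with common hyperplane $J$, then $\Psi_y$ lies in the span of the $e_\gamma$ with $\gamma$ trivial on $J^k$. Two distinct hyperplanes span $L_x$, so they share only the index $\gamma=1$. Since $\xi_x\perp e_1$ and each hyperplane accounts for $p^2$ neighbors,
\[
 \sum_{y\sim x}|\braket{\xi_x}{\Psi_y}|^2\le p^2\|\xi_x\|^2 .
\]
Squaring the first identity and summing over neighbors yields
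\[
 p^{-k}\,\E_x\sum_{y\sim x}(g(x)-g(y))^2\le4p^2\,\E\|\xi_x\|^2 .
\]
Lemma~\ref{lem:poincare} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:targets}]
\textbf{Converse.} For a POVM $\{M_y\}$ indexed by the values of $f$, put
\[
 g_y(x)=\bra{\Psi_x}M_y\ket{\Psi_x},\qquad a_y=\Pr\{f(X)=y\},\qquad b_y=\E g_y .
\]
Since $M_y^2\le M_y$, Proposition~\ref{prop:snr} gives $\Var g_y\le\theta\,(b_y(1-b_y)-\Var g_y)$. Hence $\Var g_y\le r^2b_y(1-b_y)$, where $r^2=\theta/(1+\theta)$. Two applications of Cauchy--Schwarz bound the success probability by
\[
 \sum_ya_yb_y+r\sum_y\sqrt{a_y(1-a_y)b_y(1-b_y)}\le a\cdot b+r\sqrt{(1-\|a\|_2^2)(1-\|b\|_2^2)} .
\]
The last square root is at most $1-(\|a\|_2^2+\|b\|_2^2)/2\le1-a\cdot b$. The error is therefore at least $(1-r)(1-a\cdot b)\ge(1-r)e_0(f)$.

\head{Direct part.} The bound is trivial for $k\le n+1$. For $k\ge n+2$, the Clifford-covariant pretty good measurement identifies every state with the same error $\varepsilon$, and \cite[Sec.~10]{HL}
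\[
 \varepsilon\le\prod_{j\ge1}(1-p^{-j})^{-1}\frac{p^{n+1-k}}{1-p^{n+1-k}}\le7p^{n+1-k}.
\]
By covariance, its output $\widehat X$ is uniform. So the event $\widehat X\ne X$ has probability $\varepsilon$ given any value of $X$, and also given any value of $\widehat X$. Let $y_0$ be a most likely value of $f$. If $f(\widehat X)\ne f(X)$, then $\widehat X\ne X$ and at least one of the two values differs from $y_0$. Thus $e_k(f)\le2\varepsilon\,e_0(f)$.
\end{proof}

\section{Conclusions and outlook}
For identification of a pure stabilizer state in fixed prime dimension, a copy, a random stabilizer, and a frame query have the same first-order value under every promise. A promise gives a discount precisely when it shortens the description by a constant fraction. Under the uniform prior, replacing the state by a nonconstant function of it gives no discount in the number of copies needed to reduce the blind error by a fixed factor.

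Several questions remain open. First, for a partial target under a general prior, Theorem~\ref{thm:main}(3) compares mutual information only. Exact recovery cannot be compared in general, because a copy can reveal an eigenvalue and samples cannot. We do not know whether the thresholds agree when the target depends only on $L$ and the eigenvalues are uniformly random.

Second, Theorem~\ref{thm:clifford} gives equal rates only for vanishing error. The case of fixed error would follow from an analogue of Lemma~\ref{lem:amplify} for query algorithms.

Finally, the collective measurements here come from entropy bounds and the minimax theorem. An efficient measurement at the optimal rate is known for unrestricted qubit states \cite{CCLW}. We do not know whether an efficient learner from samples always yields one.

\appendix
\section{Proof of the product-code lemma}\label{app:code}
The argument is the camellia boosting of Abbe and Sandon \cite{AS}, applied to a product of two Reed--Muller codes. We include it for completeness and claim no novelty for the method.

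\begin{proof}[Proof of Lemma~\ref{lem:code}]
Put $\gamma=(1-\eta-\beta^2)/2>0$, and fix an integer $c$ with $2^{-c}\le\zeta\gamma^2$. Let $N=2^m$, and let $D=\mathrm{RM}(r,m)$ consist of the polynomials of degree at most $r$ on $\F_2^m$. By the central limit theorem, $r=r(m)$ can be chosen so that the rates of $\mathrm{RM}(r,m)$ and $\mathrm{RM}(r,m-c)$ both tend to $\beta$. Take $m$ large.

Index the entries by $\F_2^m\times\F_2^m$. The code $D\otimes D$ is translation invariant, so it suffices to estimate $E_0$. Draw $Y$ uniformly from the given coset. Then $Y=Z+E$, where $Z$ is a uniform codeword independent of $E$. We estimate $Z_0$.

\head{Step 1: A weak estimate.} Let $P=U\times U'$, where $U,U'\subseteq\F_2^m$ are subspaces of codimension $c$. The restriction of the code to $P$ is a product of two copies of $\mathrm{RM}(r,m-c)$. Hence
\[
 H(Y_P)\le H(Z_P)+H(E_P)\le(1-\gamma)|P|.
\]
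The chain rule and translation invariance give $H(Y_0|Y_{P\setminus0})\le1-\gamma$. Since $E_0$ is independent noise, also $H(Z_0|Y_{P\setminus0})\le1-\gamma$. Define
\[
 \phi_P(y)=\E\bigl[(-1)^{Z_0}\bigm|Y_{P\setminus0}=y_{P\setminus0}\bigr].
\]
The inequality $h_2((1+\phi)/2)\ge1-\phi^2$ gives $\E\phi_P(Y)^2\ge\gamma$. Linearity of the code gives $\phi_P(Y)=(-1)^{Z_0}\phi_P(E)$. Consequently $\E\phi_P(E)=\E\phi_P(Y)^2\ge\gamma$.

\head{Step 2: Averaging the estimates.} Let $\phi$ be the mean of $\phi_P$ over uniform $U$ and $U'$. Expand these functions of $E$ in the orthonormal product basis of the Bernoulli$(q)$ measure, indexed by sets $T$ of entries. The coefficient $\widehat\phi_P(T)$ vanishes unless $T\subseteq P\setminus0$. For nonempty $T$, that event has probability at most $2^{-c}$. By Cauchy--Schwarz,
\[
 \Var\phi(E)=\sum_{T\ne\varnothing}\bigl(\E_P\widehat\phi_P(T)\bigr)^2\le2^{-c}\,\E_P\sum_T\widehat\phi_P(T)^2\le2^{-c}.
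\]
Chebyshev's inequality gives $\Pr\{\phi(E)\le0\}\le2^{-c}/\gamma^2\le\zeta$. Outside this event, the sign of $\phi(Y)=(-1)^{Z_0}\phi(E)$ reveals $Z_0$, and hence $E_0=Y_0+Z_0$.
\end{proof}

\end{document}
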